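\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lag}{\mathrm{Lag}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diam}{\mathrm{diam}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{A short proof of the ODE characterization of regularized semi-discrete optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nenna, Omarov and Pass characterize the dual solutions of entropic semi-discrete optimal transport by a Cauchy problem in the regularization parameter. The Hessian in this problem stays uniformly invertible, and for generic data the equation persists when the regularization vanishes. We give short, self-contained proofs of these three facts, under the same or weaker hypotheses. The characterization follows from a conserved quantity and needs no quantitative convexity estimate. The uniform bound follows from the $L^1$ Poincar\'e inequality. At zero regularization we write the entropic gradient as an average of unregularized gradients, which removes the singular limit from the problem. We also correct the a priori bound on the trajectory and the value of its derivative at the endpoint.
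\end{abstract}

\section{Introduction}

The optimal transport problem of Monge and Kantorovich asks for the cheapest coupling of two probability measures $\rho$ and $\mu$. It is called semi-discrete when $\rho$ has a density on a set $X$ and $\mu$ lives on a finite set $Y$; see \cite{MT} for a survey. Adding an entropy to the cost, as is common in computations \cite{Cut}, leads to the family
\begin{equation}\label{primal}
\min_{\gamma\in\Pi(\rho,\mu)}\ t\int_{X\times Y}c\,\dd\gamma+(1-t)\,\mathrm{Ent}(\gamma\,|\,\rho\otimes\sigma),\qquad t\in[0,1],
\end{equation}
where $\Pi(\rho,\mu)$ is the set of couplings and $\sigma$ is the counting measure on $Y$. The dual problem is to minimize a convex function $\Phi(\cdot,t)$ of finitely many variables, and its solution $\psi(t)$ is explicit at $t=0$.

Following work on the discrete case \cite{HNP} and on the quadratic cost \cite{Del}, Nenna, Omarov and Pass proved that $t\mapsto\psi(t)$ is the unique solution on $[0,1)$ of an ordinary differential equation (ODE) with this initial value \cite[Theorem 3.1]{NOP}. Two further statements complete their result: the Hessian of $\Phi$ has a lower bound independent of $t$ near the unregularized solution \cite[Theorem 2.8]{NOP}, and for generic data the ODE holds up to $t=1$ \cite[Proposition 3.6]{NOP}. We reprove all three.

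The proof of the characterization in \cite{NOP} combines an a priori bound, a quantitative strong convexity estimate and the Cauchy--Lipschitz theorem; the sequel \cite{CNOP} follows the same plan. None of these is needed, because the ODE says exactly that $\nabla_\psi\Phi$ is conserved (Theorem \ref{thm:main}). This is the classical principle behind Davidenko's continuation method \cite{AG}. For smoothness we use the implicit function theorem, as Delalande does \cite[Proposition 3.1]{Del}.

The harder statements are the other two. For the uniform bound, \cite{NOP} appeals to an analogue of \cite[Theorem 3.2]{Del}, which is proved for the quadratic cost by the Pr\'ekopa--Leindler inequality. We apply instead the $L^1$ Poincar\'e inequality to sums $f$ of Gibbs weights. The point is that $|\nabla f|$ is bounded pointwise by a multiple of $f(1-f)/(1-t)$, which is the integrand of the Hessian (Theorem \ref{thm:convex}). This is a smooth version of the estimate of cuts in the Laguerre diagram by Kitagawa, M\'erigot and Thibert \cite{KMT}; see also \cite{BK}. It needs neither surface integrals nor spectral graph theory. Han and Zhu \cite{HZ} have applied the $L^1$ Poincar\'e inequality to Gibbs averages for a heat kernel regularization, in combination with second-order estimates on the kernel; see also \cite{HZ2}, which includes a stability estimate for a finitely supported target. Our argument uses only a Lipschitz constant of the cost.

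At $t=1$, the proof in \cite{NOP} follows \cite{Del} in cutting $X$ into interior regions, tubes and corners, and estimating a singular integral on each piece. It also quotes from \cite{MT} the regularity of the unregularized functional and the convergence of the Hessians. We use the Gumbel representation of Gibbs weights, which comes from discrete choice theory \cite{McF} and is known in optimal transport \cite{GS}, \cite[Proposition 3.4]{TSK}. It shows that $\nabla_\psi\Phi$ extends as a $\mathcal C^1$ map across $t=1$, so that the endpoint is an ordinary point of the ODE (Proposition \ref{prop:end}). We are not aware of an earlier use of the representation for this purpose. Apart from textbook analysis, the only result we use without proof is the Poincar\'e inequality.

Three auxiliary assertions of \cite{NOP} need correction. The trajectory need not lie in the ball used there (Remark \ref{rem:U}). Its derivative at the endpoint is $\psi'(1)=\psi(1)$ rather than $0$ (Remark \ref{rem:rate}). For general costs, the variance inequality behind the Hessian bound must lose a factor of the order of the number of target points (Section \ref{sec:factor}).

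\paragraph{Overview of the paper}
Section \ref{sec:setting} fixes the notation and proves the convexity properties of $\Phi$. Section \ref{sec:ODE} proves the characterization, first on $[0,1)$, where only Section \ref{sec:prelim} is used, and then on $[0,1]$. Section \ref{sec:examples} contains two examples. The appendix proves a known regularity lemma for the masses of Laguerre cells.

\section{Entropic optimal transport and the dual functional}\label{sec:setting}

Let $X\subset\R^n$ be compact and convex, let $Y=\{y_1,\dots,y_N\}$ with $N\ge2$, and let $\rho$ and $\mu=\sum_i\mu_i\delta_{y_i}$ be probability measures on $X$ and $Y$. The functions $c_i:=c(\cdot,y_i)$ are always assumed bounded and measurable. The standing hypotheses of \cite{NOP} are the following; each statement below says which of them it uses.
\begin{itemize}
\item[(H1)] $\rho$ has a density, also written $\rho$, with $0<\underline m\le\rho\le\overline m<\infty$ on $X$.
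\item[(H2)] $\underline\mu:=\min_i\mu_i>0$.
\item[(H3)] Each $c_i$ is $\mathcal C^1$ near $X$, and $\nabla c_i(x)\neq\nabla c_j(x)$ for $x\in X$ and $i\ne j$ (twist).
\end{itemize}
For $t<1$, the dual of \eqref{primal} is
\begin{equation}\label{dual}
\boxed{\ \min_{\psi\in\R^N}\Phi(\psi,t):=(1-t)\int_X\log\Big[\sum_{k=1}^Ne^{\frac{\psi_k-tc_k}{1-t}}\Big]\dd\rho-\langle\psi,\mu\rangle-(1-t).\ }
\end{equation}
At $t=1$ we put $\Phi(\psi,1):=\int_X\max_k(\psi_k-c_k)\,\dd\rho-\langle\psi,\mu\rangle$. Since
\begin{equation}\label{lse}
\max_ka_k\le\log\sum_ke^{a_k}\le\max_ka_k+\log N,
\end{equation}
$\Phi(\cdot,t)$ tends to $\Phi(\cdot,1)$ uniformly as $t\to1$. Adding a multiple of $\one=(1,\dots,1)$ to $\psi$ does not change $\Phi$, so we minimize over $V:=\one^\perp$.

\begin{defn}[Laguerre cells and their masses]
For $\psi\in\R^N$, set
\[
\Lag_i(\psi):=\{x\in X:\ \psi_i-c_i(x)\ge\psi_k-c_k(x)\ \ \forall k\},\qquad M_i(\psi):=\rho(\Lag_i(\psi)).
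\]
\end{defn}

\subsection{Preliminary results and strict convexity}\label{sec:prelim}

For $t<1$, define the Gibbs weights and their masses by
\[
\pi_i(x):=\frac{e^{(\psi_i-tc_i(x))/(1-t)}}{\sum_ke^{(\psi_k-tc_k(x))/(1-t)}},\qquad \widehat\mu_i(\psi,t):=\int_X\pi_i\,\dd\rho .
\]
As $c$ is bounded, we may differentiate under the integral, and $\Phi$ is smooth on $\R^N\times(-\infty,1)$. Its gradient
\[
G:=\nabla_\psi\Phi=\widehat\mu-\mu
\]
takes values in $V$. Its Hessian $H:=\nabla^2_{\psi,\psi}\Phi=\frac1{1-t}\int_X(\mathrm{diag}(\pi)-\pi\pi^T)\,\dd\rho$ satisfies
\begin{equation}\label{hess}
\langle v,Hv\rangle=\sum_{i<j}w_{ij}(v_i-v_j)^2,\qquad w_{ij}:=\frac1{1-t}\int_X\pi_i\pi_j\,\dd\rho>0 .
\end{equation}
In particular $H$ is positive definite on $V$.

\begin{lem}\label{lem:min}
Assume (H2). For every $t\in[0,1]$, the function $\Phi(\cdot,t)$ has a minimizer in $V$. For $t<1$ this minimizer, denoted by $\psi(t)$, is unique and is the only zero of $G(\cdot,t)$ in $V$.
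\end{lem}

\begin{proof}
For $\psi\in V$, \eqref{lse} gives
\begin{equation}\label{coercive}
\Phi(\psi,t)+\|c\|_\infty+1\ \ge\ \sum_i\mu_i\big(\max_k\psi_k-\psi_i\big)\ \ge\ \underline\mu\,\|\psi\|_\infty ,
\end{equation}
so a minimizer exists. For $t<1$, the function is strictly convex on $V$ by \eqref{hess}.
\end{proof}

\subsection{Strong convexity uniformly in $t$}

We use the $L^1$ Poincar\'e inequality on a convex body \cite{AD}: a Lipschitz function $f$ with Lebesgue mean $f_X$ satisfies
\[
\int_X|f-f_X|\,\dd x\le\frac{\diam(X)}2\int_X|\nabla f|\,\dd x .
\]
The sharp constant is not important here; integrating $|\nabla f|$ along segments gives the inequality with $2^n$ in place of $\frac12$. If $0\le f\le1$, then $(f-f_X)^2\le|f-f_X|$, so under (H1)
\begin{equation}\label{poincare}
\Var_\rho(f)\le\int_X|f-f_X|\,\dd\rho\le P\int_X|\nabla f|\,\dd\rho,\qquad P:=\frac{\overline m\,\diam(X)}{2\,\underline m}.
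\end{equation}

\begin{thm}[Strong convexity of $\Phi$]\label{thm:convex}
Assume (H1), let all differences $c_i-c_j$ be $L$-Lipschitz on $X$, and put $K:=\max(1,PL)$. For all $\psi,v\in\R^N$ and $t\in[0,1)$,
\begin{equation}\label{var}
\Var_{\widehat\mu(\psi,t)}(v)\le(N-1)K\,\langle v,H(\psi,t)v\rangle .
\end{equation}
Consequently $H(\psi,t)\succeq\dfrac{\min_i\widehat\mu_i(\psi,t)}{(N-1)K}\,\mathrm{Id}$ on $V$.
\end{thm}

\begin{proof}
Relabel the points so that $v_1\le\dots\le v_N$. For $1\le k<N$, put
\[
d_k:=v_{k+1}-v_k,\qquad S_k:=\{k+1,\dots,N\},\qquad f_k:=\sum_{j>k}\pi_j,\qquad W_k:=\sum_{i\le k<j}w_{ij}.
\]
Almost everywhere, $\nabla\pi_j=\frac t{1-t}\sum_i\pi_i\pi_j\nabla(c_i-c_j)$. When we sum over $j>k$, the terms with $i>k$ cancel in pairs. Also $f_k(1-f_k)=\sum_{i\le k<j}\pi_i\pi_j$. Hence
\[
\int_X|\nabla f_k|\,\dd\rho\le tLW_k,\qquad\int_Xf_k(1-f_k)\,\dd\rho=(1-t)W_k .
\]
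With $a:=\widehat\mu(S_k)=\int_Xf_k\,\dd\rho$, inequality \eqref{poincare} gives
\[
\Var_{\widehat\mu}(\one_{S_k})=a-a^2=\int_Xf_k(1-f_k)\,\dd\rho+\Var_\rho(f_k)\le(1-t+tPL)W_k\le KW_k .
\]
Now $v=v_1\one+\sum_kd_k\one_{S_k}$, so by the Cauchy--Schwarz inequality
\[
\frac{\Var_{\widehat\mu}(v)}{(N-1)K}\le\sum_kd_k^2W_k=\sum_{i<j}w_{ij}\sum_{k=i}^{j-1}d_k^2\le\sum_{i<j}w_{ij}(v_j-v_i)^2,
\]
where the last step uses $d_k\ge0$. This is \eqref{var}. Finally, if $v\in V$ has $\widehat\mu$-mean $\bar v$, then $\Var_{\widehat\mu}(v)\ge(\min_i\widehat\mu_i)|v-\bar v\one|^2\ge(\min_i\widehat\mu_i)|v|^2$.
\end{proof}

Along the trajectory we have $\widehat\mu=\mu$. The theorem therefore bounds $H(\psi(t),t)$ below by $\underline\mu/((N-1)K)$ on all of $[0,1)$ at once, with no twist condition. The next corollary contains \cite[Theorem 2.8]{NOP}. The lower bound on $\widehat\mu$ in its proof is obtained as in \cite[Lemma 2.7]{NOP}.

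\begin{cor}\label{cor:near}
Assume (H1)--(H3). Then $\Phi(\cdot,1)$ has a unique minimizer $\psi(1)$ in $V$. It is the only solution of $M(\psi)=\mu$ in $V$, and $\psi(t)\to\psi(1)$ as $t\to1$. There are $\delta,\widehat C>0$ such that
\[
H(\psi,t)\succeq\widehat C\,\mathrm{Id}\ \text{ on }V\qquad\text{whenever }|\psi-\psi(1)|\le\delta\text{ and }t\in[0,1),
\]
and $\Phi(\cdot,1)$ is $\widehat C$-strongly convex on $\{\psi\in V:|\psi-\psi(1)|\le\delta\}$.
\end{cor}

\begin{proof}
By (H3), the level sets of $c_i-c_j$ in $X$ are Lebesgue-null for $i\ne j$. Thus $\sum_iM_i=1$, and dominated convergence shows that $M$ is continuous and that $G(\cdot,1):=\nabla_\psi\Phi(\cdot,1)=M-\mu$. By convexity, the minimizers are the solutions of $M=\mu$.

Let $\psi^0\in V$ be a minimizer, and choose $\delta$ so that all $M_i\ge\underline\mu/2$ on $B:=\overline B(\psi^0,\delta)$. On $\Lag_i(\psi)$ we have $(\psi_k-tc_k)-(\psi_i-tc_i)\le(1-t)(c_k-c_i)$ for every $k$, whence $\pi_i\ge e^{-2\|c\|_\infty}/N$. So $\widehat\mu_i\ge\underline\mu e^{-2\|c\|_\infty}/(2N)$ on $B\times[0,1)$, and Theorem \ref{thm:convex} provides $\widehat C$.

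Strong convexity on $B\cap V$ passes to the limit $t\to1$, so $\psi^0$ is the only minimizer in $V$. The family $\psi(t)$ is bounded by \eqref{coercive}, and by uniform convergence its limit points as $t\to1$ minimize $\Phi(\cdot,1)$.
\end{proof}

\section{The ODE characterization}\label{sec:ODE}

The following theorem is \cite[Theorem 3.1]{NOP}. It holds for any probability measure $\rho$ and any bounded measurable cost.

\begin{thm}\label{thm:main}
Assume (H2). The curve $t\mapsto\psi(t)$ of solutions to \eqref{dual} is smooth on $[0,1)$, and it is the unique differentiable curve in $V$ that solves
\begin{equation}\label{cauchy}
\boxed{\ \begin{cases}
\nabla^2_{\psi,\psi}\Phi(\psi(t),t)\,\psi'(t)+\dfrac{\partial}{\partial t}\nabla_\psi\Phi(\psi(t),t)=0,\\[6pt]
\psi(0)=\log\mu-\Big(\dfrac1N\sum_{k}\log\mu_k\Big)\one .
\end{cases}}
\end{equation}
\end{thm}

\begin{proof}
The map $G:V\times(-\infty,1)\to V$ is smooth, and its derivative in $\psi$ is invertible by \eqref{hess}. The implicit function theorem gives a smooth branch of zeros through each point $(\psi(t_0),t_0)$. By Lemma \ref{lem:min}, this branch is $\psi(t)$, which is therefore smooth.

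For any differentiable curve $\varphi$ in $V$, the left side of the ODE is $\frac{\dd}{\dd t}G(\varphi(t),t)$. At $t=0$ we have $G_i(\psi,0)=e^{\psi_i}/\sum_ke^{\psi_k}-\mu_i$, so the initial condition says that $G(\varphi(0),0)=0$. Thus $\varphi$ solves \eqref{cauchy} if and only if $G(\varphi(t),t)=0$ for all $t$. By Lemma \ref{lem:min}, this means $\varphi(t)=\psi(t)$.
\end{proof}

\begin{rem}[Location of the trajectory]\label{rem:U}
In \cite{NOP} the theorem is stated for curves in $U=\{\psi\in V:\|\psi\|\le2\|c\|_\infty\}$. Uniqueness in $V$ implies uniqueness in $U$. However, $\psi(0)$ does not depend on $c$ and may lie outside $U$. The correct bound is
\begin{equation}\label{apriori}
\|\psi(t)-(1-t)\psi(0)\|_\infty\le2t\|c\|_\infty .
\end{equation}
To see this, integrate $\pi_i\le e^{(\psi_i-\psi_j+2t\|c\|_\infty)/(1-t)}\pi_j$ at $\psi=\psi(t)$ and take logarithms. The result is $u_j-u_i\le2t\|c\|_\infty$ for $u:=\psi(t)-(1-t)\psi(0)\in V$, which gives \eqref{apriori}. So, with the sup norm in the definition of $U$, the trajectory stays in $U$ whenever it starts there.
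\end{rem}

\begin{rem}[Other initial values]
The ODE itself does not involve $\mu$. Its solution from any $\varphi(0)\in V$ therefore exists on $[0,1)$: it is the curve of minimizers for the target with weights proportional to $e^{\varphi_i(0)}$. It depends smoothly on $\varphi(0)$, by the implicit function theorem with the target as a parameter.
\end{rem}

To reach $t=1$ we use the two genericity conditions of \cite[Definitions 3.3 and 3.4]{NOP}.

\begin{defn}[$Y$ generic]
The set $Y$ is \emph{generic} if, for all $i\ne j$, every level set of $c_i-c_j$ in $X$ has $\mathcal H^{n-1}$-null intersection with $\partial X$ and with every level set of $c_i-c_k$, $k\neq i,j$.
\end{defn}

\begin{lem}\label{lem:C1}
Assume (H1) and (H3), with $\rho$ continuous on $X$ and $Y$ generic. Then $M$ is of class $\mathcal C^1$ on $\R^N$ and $DM$ is bounded.
\end{lem}

This regularity property of the unregularized problem is known \cite[Theorem 47]{MT}, and \cite{NOP} uses it too. A proof by one change of variables is given in Appendix \ref{app}. The next identity transfers it to the regularized problem.

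\begin{lem}[Gumbel representation]\label{lem:gumbel}
Let $\Gamma=(\Gamma_1,\dots,\Gamma_N)$ have independent entries with $\mathbb P(\Gamma_k\le s)=\exp(-e^{-s})$. For $\psi\in\R^N$ and $0<t<1$,
\begin{equation}\label{gumbel}
G(\psi,t)=\E[M(Z)]-\mu,\qquad Z:=\frac{\psi+(1-t)\Gamma}{t}.
\end{equation}
\end{lem}

\begin{proof}
Fix $x$ and put $a_k:=(\psi_k-tc_k(x))/(1-t)$. Then $x\in\Lag_i(Z)$ exactly when $k=i$ maximizes $a_k+\Gamma_k$. The variables $e^{-a_k-\Gamma_k}$ are independent and exponentially distributed with rates $e^{a_k}$. So the $i$-th is the smallest with probability $e^{a_i}/\sum_ke^{a_k}=\pi_i(x)$. Integrate in $x$ and apply Fubini's theorem.
\end{proof}

We can now prove \cite[Proposition 3.6]{NOP}. The proof given there uses a H\"older density and a $\mathcal C^2$ cost; a continuous density and a $\mathcal C^1$ cost are enough.

\begin{proposition}\label{prop:end}
Assume (H1)--(H3), with $\rho$ continuous on $X$ and $Y$ generic. Then $\nabla_\psi\Phi$ is $\mathcal C^1$ on $\R^N\times[0,1]$, the curve $\psi$ is $\mathcal C^1$ on $[0,1]$, and it is the unique solution in $V$ of \eqref{cauchy} on $[0,1]$. Moreover $\psi'(1)=\psi(1)$.
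\end{proposition}

\begin{proof}
Formula \eqref{gumbel} also holds at $t=1$, where $Z=\psi$, and we use it to define $G$ for $t>1$. Since $DM$ is bounded and continuous and $\E|\Gamma|<\infty$, dominated convergence shows that $G$ is $\mathcal C^1$ on $\R^N\times(0,\infty)$, with
\[
H=D_\psi G=\frac1t\,\E[DM(Z)],\qquad\partial_tG=-\frac1{t^2}\,\E\big[DM(Z)(\psi+\Gamma)\big].
\]
By Corollary \ref{cor:near} and continuity, $H(\psi(1),1)$ is positive definite on $V$, and $\psi(1)$ is the only zero of $G(\cdot,1)$ in $V$. The proof of Theorem \ref{thm:main} therefore applies on the closed interval $[0,1]$, with $\mathcal C^1$ in place of smooth.

The vector $\E\Gamma$ is a multiple of $\one$, and $DM(\psi)\one=0$ because $M(\psi+s\one)=M(\psi)$. Hence
\begin{equation}\label{mixed}
\partial_tG(\psi,1)=-H(\psi,1)\,\psi .
\end{equation}
The ODE at $t=1$ thus reads $H(\psi(1),1)\big(\psi'(1)-\psi(1)\big)=0$, and so $\psi'(1)=\psi(1)$.
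\end{proof}

\begin{rem}[Rate of convergence]\label{rem:rate}
By \eqref{mixed}, $\partial_tG(\psi(t),t)$ tends to $-H(\psi(1),1)\psi(1)$. The assertions of \cite[Proposition 3.5 and Remark 3.7]{NOP}, that this limit and $\psi'(1)$ vanish, therefore hold only when $\psi(1)=0$. The discrepancy comes from the factor $t$ in front of the cost. The potential for the fixed cost $c$ with regularization $\varepsilon=(1-t)/t$ is $\psi(t)/t$, and it is this curve whose derivative vanishes at $t=1$:
\[
\big|\psi(t)/t-\psi(1)\big|=o(1-t).
\]
This is the rate obtained for the quadratic cost in \cite{ANS}, here for a general twisted cost.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{The dependence on $N$, in 1-d}\label{sec:factor}

The proof of \cite[Theorem 2.8]{NOP} uses \eqref{var} with a constant depending only on $X$, $\rho$ and the Lipschitz constant of $c$. Under (H1)--(H3) there is no such constant, and the order of the factor $N-1$ in \eqref{var} is optimal. Take
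\[
X=[0,1],\quad\dd\rho=\dd x,\quad\mu_i=\tfrac1N,\quad\eta=\tfrac1{2N},\quad y_i=(2i-1)\eta,\quad c(x,y)=\sqrt{\eta^2+(x-y)^2}.
\]
This cost is smooth, twisted and $1$-Lipschitz in each variable, and $M(0)=\mu$. Let $v=(1,2,\dots,N)$. For small $s$, the cells $\Lag_i(sv)$ are consecutive intervals, whose common endpoints $x_i(s)$ solve $(c_i-c_{i+1})(x_i)=-s$. At $x_i(0)=i/N$ the derivative of $c_i-c_{i+1}$ is $\sqrt2$. Since $\langle v,M(sv)\rangle=N-\sum_{i<N}x_i(s)$, we get
\[
\frac{\dd}{\dd s}\Big|_{s=0}\langle v,M(sv)\rangle=\frac{N-1}{\sqrt2},\qquad\text{while}\qquad\Var_\mu(v)=\frac{N^2-1}{12}.
\]
Suppose that $\Var_{\widehat\mu}(v)\le C\langle v,Hv\rangle$ for all $\psi$ near $0$ and all $t\in[0,1)$. Integrate along the segment from $0$ to $sv$ and let $t\to1$, so that $\widehat\mu\to M$. This gives
\[
\int_0^s\Var_{M(rv)}(v)\,\dd r\le C\,\langle v,M(sv)-M(0)\rangle .
\]
Dividing by $s$ and letting $s\downarrow0$, we find $C\ge\sqrt2\,(N+1)/12$.

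\subsection{The endpoint derivative, in 2-d}

Let $\rho$ be uniform on the unit disc, $Y=\{(1,0),(-1,0)\}$, $c(x,y)=|x-y|^2$ and $\mu=(\frac13,\frac23)$. The level sets of $c_1-c_2$ are chords, so $Y$ is generic and all hypotheses of \cite[Proposition 3.5]{NOP} hold. As $M(0)=(\frac12,\frac12)\ne\mu$, we have $\psi'(1)=\psi(1)\neq0$.

One can also see directly that $\psi'(1)$ cannot always vanish. Replacing each $c_i$ by $c_i+a_i$, with $a\in V$, preserves every hypothesis and turns $\psi(t)$ into $\psi(t)+ta$.

\begin{thebibliography}{99}

\bibitem{AD} G.~Acosta and R.~G. Dur\'an. An optimal Poincar\'e inequality in $L^1$ for convex domains. \emph{Proc. Amer. Math. Soc.}, 132:195--202, 2004.

\bibitem{AG} E.~L. Allgower and K.~Georg. \emph{Numerical Continuation Methods: An Introduction}. Springer, 1990.

\bibitem{ANS} J.~M. Altschuler, J.~Niles-Weed and A.~J. Stromme. Asymptotics for semidiscrete entropic optimal transport. \emph{SIAM J. Math. Anal.}, 54, 2022. arXiv:2106.11862.

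\bibitem{BK} M.~Bansil and J.~Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. arXiv:2002.02022, 2020.

\bibitem{CNOP} A.~Cances, L.~Nenna, D.~Omarov and B.~Pass. Ordinary differential equations for regularized variational problems involving semi-discrete optimal transport. arXiv:2604.03780, 2026.

\bibitem{Cut} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. In \emph{Advances in Neural Information Processing Systems 26}, 2013.

\bibitem{Del} A.~Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. In \emph{Proceedings of AISTATS}, 2022. arXiv:2110.12678.

\bibitem{GS} A.~Galichon and B.~Salani\'e. Cupid's invisible hand: social surplus and identification in matching models. \emph{Rev. Econ. Stud.}, 89, 2022.

\bibitem{HZ} B.-X. Han and Z.-N. Zhu. Stability of optimal transport on metric measure spaces. arXiv:2602.19175, 2026.

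\bibitem{HZ2} B.-X. Han and Z.-N. Zhu. Stability of optimal transport on sub-Riemannian manifolds. arXiv:2610.09688, 2026.

\bibitem{HNP} J.~Z.-G. Hiew, L.~Nenna and B.~Pass. An ordinary differential equation for entropic optimal transport and its linearly constrained variants. Preprint, 2024.

\bibitem{KMT} J.~Kitagawa, Q.~M\'erigot and B.~Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{J. Eur. Math. Soc.}, 21:2603--2651, 2019.

\bibitem{McF} D.~McFadden. Conditional logit analysis of qualitative choice behavior. In P.~Zarembka, editor, \emph{Frontiers in Econometrics}. Academic Press, 1974.

\bibitem{MT} Q.~M\'erigot and B.~Thibert. Optimal transport: discretization and algorithms. In \emph{Handbook of Numerical Analysis}, volume 22. Elsevier, 2021.

\bibitem{NOP} L.~Nenna, D.~Omarov and B.~Pass. Characterizing and computing solutions to regularized semi-discrete optimal transport via an ordinary differential equation. arXiv:2504.03030, 2025. Statements are numbered as in the version of July 2026.

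\bibitem{TSK} B.~Ta\c{s}kesen, S.~Shafieezadeh-Abadeh and D.~Kuhn. Semi-discrete optimal transport: hardness, regularization and numerical solution. \emph{Math. Program.}, 199, 2023. arXiv:2103.06263.

\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:C1}}\label{app}

\begin{proof}
As in \cite{KMT,MT}, we slice a cell along level sets. Since $\sum_iM_i=1$, it suffices to show that $\partial M_i/\partial\psi_j$ exists and is bounded and continuous for $i\ne j$.

Put $h:=c_i-c_j$. By (H3), near each point of $X$ some partial derivative of $h$ is nonzero. Replacing the corresponding coordinate by $s=h(x)$, and keeping the other coordinates $\xi\in\R^{n-1}$, gives a $\mathcal C^1$ chart with inverse $x(\xi,s)$. By a finite partition of unity, it is enough to treat
\[
M_i^\chi(\psi):=\int_{\Lag_i(\psi)}\chi\,\dd\rho ,
\]
where $\chi$ is continuous and compactly supported in one chart. The function $q(\xi,s):=\chi(x(\xi,s))\,|\det Dx(\xi,s)|$, extended by zero, is continuous and compactly supported. The set
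\[
A(\psi):=\{x\in X:\ c_i(x)-c_k(x)\le\psi_i-\psi_k\ \ \forall k\ne i,j\}
\]
does not depend on $\psi_j$, and $\Lag_i(\psi)=A(\psi)\cap\{h\le\psi_i-\psi_j\}$. Changing variables gives
\[
M_i^\chi(\psi)=\int_{-\infty}^{\psi_i-\psi_j}F(s,\psi)\,\dd s,\qquad F(s,\psi):=\int_{\R^{n-1}}q(\xi,s)\,(\rho\one_{A(\psi)})(x(\xi,s))\,\dd\xi .
\]

Fix $(s,\psi)$. For a given $\xi$, the last integrand is continuous at $(s,\psi)$ unless $x(\xi,s)$ lies on $\partial X$ or on one of the sets $\{x\in X:c_i-c_k=\psi_i-\psi_k\}$, $k\neq i,j$. These exceptional points belong to $\{h=s\}$, so by genericity they form an $\mathcal H^{n-1}$-null set. The exceptional $\xi$ are their orthogonal projections, and hence form a Lebesgue-null set.

The integrand is uniformly bounded and vanishes for $\xi$ outside a fixed compact set. So $F$ is bounded, and it is continuous by dominated convergence. As $F$ does not depend on $\psi_j$,
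\[
\frac{\partial M_i^\chi}{\partial\psi_j}(\psi)=-F(\psi_i-\psi_j,\psi),
\]
which is bounded and continuous.
\end{proof}

\end{document}
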